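\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,algorithm,algpseudocode,fullpage}

\newcommand{\R}{{\mathbf R}}
\newcommand{\Cx}{{\mathbf C}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Ascr}{\mathcal{A}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Tscr}{\mathcal{T}}
\newcommand{\Disc}{\mathbb{D}_T}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kk}{^{(k)}}
\newcommand{\kpo}{^{(k+1)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minim}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Two-Thirds Law for the Optimally Tuned Flexible ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
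\maketitle

\begin{abstract}
The flexible and hybrid ADMM algorithms of Robinson and Tappenden minimize a separable, strongly convex function under linear equality constraints. They sweep through $\ell$ groups of blocks in \emph{Gauss-Seidel} order, and the user chooses a regularization matrix for every block. We determine their worst-case speed under the best tuning, when the parameters stay fixed during the run and the dual relaxation parameter lies in $(0,2)$. For smooth problems with constraints of full row rank and condition number $\chi$, we give parameters that halve the error every $O((\chi\log\ell)^{2/3})$ epochs if $\ell\geq3$, and every $O(\chi^{1/2})$ epochs if $\ell\leq2$.

The main result is a matching lower bound for all $\ell\geq3$ and all $\chi$ above a constant multiple of $\log^2\ell$. We construct a minimum-norm problem, with many small blocks in $\ell$ prescribed groups, on which \emph{no} choice of penalty, relaxation and regularization matrices gives a convergence factor below $1-O((\chi\log\ell)^{-2/3})$. For regularization by one scalar per block, a second problem gives the same bound under every grouping and order with $\ell\geq3$. On both problems the best tuned Gauss-Seidel method is slower than the \emph{Jacobi} method by a factor of order at least $\chi^{1/6}$.
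\end{abstract}

\section{Introduction}

This paper concerns decomposition methods for the problem
\begin{equation}\label{Problem}
\minim_{x_1,\dots,x_n}\quad \sum_{j=1}^n f_j(x_j)
\qquad\text{subject to}\quad \sum_{j=1}^n A_jx_j=b,
\end{equation}
in which each $f_j:\R^{N_j}\to\R$ is strongly convex and $A_j\in\R^{m\times N_j}$. We write $x$ for the stacked vector, $f(x)=\sum_jf_j(x_j)$ and $A=[A_1,\dots,A_n]$. Unmarked norms are Euclidean or spectral, and $\|x\|_P^2=x^TPx$. If the $f_j$ are $\mu$-strongly convex with $L$-Lipschitz gradients and $A$ has full row rank, then the \emph{condition number} of \eqref{Problem} is
\begin{equation}\label{chi}
\chi:=\frac{L}{\mu}\cdot\frac{\|A\|^2}{\sigma^2},\qquad \sigma^2:=\lambda_{\min}(AA^T).
\end{equation}
The simplest instance is the minimum-norm problem
\begin{equation}\label{MinNorm}
\minim_{x}\quad \tfrac12\|x\|^2\qquad\text{subject to}\quad Ax=b,
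\end{equation}
for which $\chi$ is the condition number of $AA^T$.

A block method may use each new block value at once (Gauss-Seidel), or only after the sweep is over (Jacobi). One might expect the first option to be at least as fast, once its parameters have been tuned. We show that this fails for the regularized Alternating Direction Method of Multipliers (ADMM), already on problem \eqref{MinNorm}.

\subsection{Relevant Previous Work}

\subsubsection*{The Flexible and Hybrid ADMM (F-ADMM and H-ADMM)}

A \emph{schedule} is an ordered partition of $\{1,\dots,n\}$ into nonempty groups $\Sscr_1,\dots,\Sscr_\ell$. Let $\mathbf{x}_i$ and $\Ascr_i$ collect the variables and the columns of group $i$. Algorithm~\ref{HADMM} is the H-ADMM of Robinson and Tappenden~\cite{RT}. With $\ell=n$ it is their F-ADMM, and with $\ell=1$ it is the Jacobi ADMM (J-ADMM) of Deng, Lai, Peng and Yin~\cite{DLPY}. One pass of the outer loop is an \emph{epoch}.

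\begin{algorithm}[H]
\caption{H-ADMM for problem \eqref{Problem}.}\label{HADMM}
\begin{algorithmic}[1]
\State \textbf{Input:} a schedule, $x^{(0)}$, $y^{(0)}$, parameters $\rho>0$ and $\gamma\in(0,2)$, and symmetric matrices $P_1,\dots,P_n$.
\For{$k=0,1,2,\dots$}
\For{$i=1,\dots,\ell$ in turn}
\State $v_i\gets\sum_{i'<i}\Ascr_{i'}\mathbf{x}_{i'}\kpo+\sum_{i'\geq i}\Ascr_{i'}\mathbf{x}_{i'}\kk-b-y\kk/\rho$
\State For all $j\in\Sscr_i$ in parallel,
\[
x_j\kpo\gets\arg\min_{x_j}\Big\{f_j(x_j)+\frac\rho2\|A_j(x_j-x_j\kk)+v_i\|^2+\frac12\|x_j-x_j\kk\|_{P_j}^2\Big\}
\]
\EndFor
\State $y\kpo\gets y\kk-\gamma\rho(Ax\kpo-b)$
\EndFor
\end{algorithmic}
\end{algorithm}

Convergence is proved in \cite{RT} for every $\rho>0$, provided that the regularization exceeds a threshold proportional to $\rho^2/\mu$. No rate is given. The experiments there include random instances of \eqref{MinNorm}, with
\begin{equation}\label{scalarP}
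P_j=\tau_jI-\rho A_j^TA_j .
\end{equation}
After the $\tau_j$ were tuned by hand, F-ADMM and H-ADMM needed about $75$ epochs and J-ADMM about $123$. This raises two questions. How much can be gained by tuning outside the proven range, or by using general matrices $P_j$? Can tuning always make H-ADMM competitive with J-ADMM?

\subsubsection*{Linear Rates of Convergence}

For two blocks, tuned ADMM is known to depend on the square root of a suitable condition number \cite{DY,NLRPJ}. The dependence $\chi^{1/2}$ is also optimal for the number of products with $A$ and $A^T$ in first-order methods \cite{SCKR}. Choi and Choi \cite{CC} prove linear convergence of J-ADMM.

For Gauss-Seidel sweeps over three or more blocks, Hong and Luo \cite{HL} obtain a linear rate from an error bound and a sufficiently small dual step. Lin, Ma and Zhang \cite{LMZ} obtain one for the unregularized method, with a penalty of at most a constant multiple of $\mu/\max_{j\geq2}\|A_j\|^2$. On our examples such a penalty costs at least order $\chi$ epochs per digit of accuracy; see Lemma~\ref{lem:pencil}(b).

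\subsubsection*{Negative Results}

Chen, He, Ye and Yuan \cite{CHYY} showed that unregularized three-block ADMM can diverge, even with strongly convex objectives. Xu and Wang \cite{XW} recently gave a counterexample whose third constraint matrix is the identity. Closest to our work is Xu \cite[Section~2]{Xu}, who observed numerically that the regularization needed on a three-block example grows as its matrix approaches singularity. These examples do not bound the rate that remains available after tuning.

Lower bounds on the speed of deterministic sweeps appear in \cite{SY,XXS}. They compare cyclic or symmetrized orders with randomized ones, and the gaps grow with the number of blocks. Our gap is present with three groups and grows with the condition number. We know of no earlier lower bound on the rate of multi-block ADMM that covers all regularization matrices.

\subsection{Our Main Contributions}

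Throughout, the parameters of Algorithm~\ref{HADMM} are constant during a run, and $\gamma\in(0,2)$ as in \cite{RT}. On problem \eqref{MinNorm} we measure speed by the time constant $\Tscr=1/(1-q)$, where $q<1$ is the spectral radius of the iteration.

\begin{enumerate}
\item For smooth, strongly convex problems with $A$ of full row rank, explicit parameters halve the error every $O((\chi\log\ell)^{2/3})$ epochs when $\ell\geq3$ (Theorem~\ref{thm:upper}). These parameters satisfy the condition of \cite{RT}. For comparison, the same proof gives the expected $O(\chi^{1/2})$ when $\ell\leq2$.

\item This is optimal over \emph{all regularization matrices}. Given $\ell\geq3$, a block size, and $\chi$ above a constant multiple of $\log^2\ell$, there is an instance of \eqref{MinNorm}, with sufficiently many blocks in $\ell$ prescribed groups, on which $\Tscr=\Omega((\chi\log\ell)^{2/3})$ for every $\rho$, $\gamma$ and $P_1,\dots,P_n$ (Theorem~\ref{thm:main}). The parameters may depend on the instance, and the $P_j$ may be indefinite, as long as the subproblems have unique solutions.

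\item For the scalar regularization \eqref{scalarP}, the bound is also optimal over \emph{all schedules}. Given $n\geq3$ and $\chi$ above a constant multiple of $\log^2n$, one explicit instance with $n$ blocks has $\Tscr=\Omega((\chi\log\ell)^{2/3})$ under every schedule with $\ell\geq3$ groups and every such tuning (Theorem~\ref{thm:scalar}).
\end{enumerate}

Thus the best worst-case exponent is $2/3$ as soon as there are three groups. Neither a weaker regularization condition nor a better choice of matrices can improve it.

\subsection{Paper Outline}

Section~\ref{S_upper} proves the upper bound. Section~\ref{S_scalar} identifies a slow mode created by the Gauss-Seidel sweep and treats scalar regularization. Section~\ref{S_matrix} builds an instance in which no regularization matrices can remove that mode.

\section{An Upper Bound for H-ADMM}\label{S_upper}

List the variables group by group, and split
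\[
H:=A^TA=D+U+U^T,\qquad D:=\diag(\Ascr_1^T\Ascr_1,\dots,\Ascr_\ell^T\Ascr_\ell),
\]
where $U$ is strictly upper triangular with respect to the groups. With
\[
\p:=\diag(P_1+\rho A_1^TA_1,\dots,P_n+\rho A_n^TA_n)-\rho D,
\]
the optimality conditions of one sweep, for differentiable $f$, read
\begin{equation}\label{sweep}
\nabla f(x\kpo)-A^Ty\kk+\rho A^T(Ax\kpo-b)+(\p-\rho U)(x\kpo-x\kk)=0.
\end{equation}
The convergence condition of \cite{RT} is $\p\succ\frac{\rho^2}{2\mu}\|U\|^2I$. We set
\[
\theta=\theta_\ell:=\lceil\log_2\ell\rceil
\]
and recall the classical bound on triangular truncation \cite{KP}. See \cite{Oswald} for its role in Gauss-Seidel methods for linear systems.

\begin{lemma}\label{lem:trunc}
The strictly upper triangular part of an $\ell\times\ell$ block matrix $X$ has norm at most $\theta_\ell\|X\|$.
\end{lemma}
\begin{proof}
Split the indices into two halves. The triangular part is the sum of one submatrix of $X$ and a direct sum of two triangular parts on at most $\lceil\ell/2\rceil$ indices. Now use induction.
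\end{proof}

\begin{assumption}\label{A_smooth}
Each $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $A$ has full row rank.
\end{assumption}

Under this assumption \eqref{Problem} has a unique KKT point $(x^*,y^*)$.

\subsection{The Parameters}

Let $u:=\|U\|$ if $\ell\geq3$, and $u:=0$ if $\ell\leq2$. We choose
\begin{equation}\label{params}
\gamma=1,\qquad P_j=\tau I-\rho A_j^TA_j,\qquad \tau=2\Big(\mu+\rho\|A\|^2+\frac{\rho^2u^2}{\mu}\Big),\qquad
\rho=\frac{\mu}{\|A\|^2}\cdot
\begin{cases}\chi^{1/2},&\ell\leq2,\\ (\chi/\theta^2)^{1/3},&\ell\geq3.\end{cases}
\end{equation}
Then $\p=\tau I-\rho D$. Since $0\preceq D\preceq\|A\|^2I$ and $\rho\|U\|\leq\tau/2$, we have
\begin{equation}\label{Pbounds}
\Big(\frac\tau2+\frac{\rho^2u^2}{\mu}\Big)I\preceq\p\preceq\tau I,\qquad \|F\|\leq\frac32\tau,\quad\text{where } F:=\p-\rho U .
\end{equation}
Let $G_x:=\p$ if $\ell\neq2$, and $G_x:=\p+\rho\diag(0,\Ascr_2^T\Ascr_2)$ if $\ell=2$. In both cases $\frac\tau2I\preceq G_x\preceq\tau I$. The error is measured by
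\[
V_k:=\|e_k\|_{G_x}^2+\frac1\rho\|\eta_k\|^2,\qquad e_k:=x\kk-x^*,\qquad \eta_k:=y\kk-y^*.
\]

\subsection{Convergence}

With $g_k:=\nabla f(x\kk)-\nabla f(x^*)$, equation \eqref{sweep} and the dual update become
\begin{equation}\label{errors}
g_{k+1}=A^T\eta_{k+1}-F(e_{k+1}-e_k),\qquad \eta_{k+1}=\eta_k-\rho Ae_{k+1}.
\end{equation}
The next lemma adapts the descent estimates of \cite{RT} and, for $\ell=2$, of \cite{DY}.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{A_smooth} and \eqref{params}, $V_k-V_{k+1}\geq\max\{\mu\|e_{k+1}\|^2,\ \|g_{k+1}\|^2/L\}$.
\end{lemma}
\begin{proof}
Write $e=e_{k+1}$, $g=g_{k+1}$ and $\Delta=e_{k+1}-e_k$. Strong monotonicity and cocoercivity give $\langle g,e\rangle\geq\max\{\mu\|e\|^2,\|g\|^2/L\}$, so it suffices to prove $V_k-V_{k+1}\geq\langle g,e\rangle$. By \eqref{errors}, the quantity $\|e_k\|_\p^2+\|\eta_k\|^2/\rho$ decreases in one epoch by
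\begin{equation}\label{decrease}
2\langle g,e\rangle+\|\Delta\|_\p^2+\rho\|Ae\|^2-2\rho\langle e,U\Delta\rangle .
\end{equation}
If $\ell=1$, then $U=0$. If $\ell\geq3$, then \eqref{Pbounds} gives
\[
2\rho\langle e,U\Delta\rangle\leq\mu\|e\|^2+\frac{\rho^2u^2}{\mu}\|\Delta\|^2\leq\langle g,e\rangle+\|\Delta\|_\p^2 .
\]
If $\ell=2$, let $e'$ and $\Delta'$ be the parts of $e$ and $\Delta$ in the second group. Then $\langle e,U\Delta\rangle=\langle Ae-\Ascr_2e',\Ascr_2\Delta'\rangle$, and the extra term of $V_k$ decreases by $\rho\|\Ascr_2\Delta'\|^2-2\rho\langle\Ascr_2e',\Ascr_2\Delta'\rangle$. Adding this to \eqref{decrease} yields
\[
V_k-V_{k+1}=2\langle g,e\rangle+\|\Delta\|_\p^2+\rho\|Ae-\Ascr_2\Delta'\|^2\geq\langle g,e\rangle .\qedhere
\]
\end{proof}

Lemma~\ref{lem:descent} does not directly control the dual error. We recover it through a primal-dual cross term, a device familiar from hypocoercivity \cite{Villani}.

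\begin{theorem}\label{thm:upper}
Let Assumption~\ref{A_smooth} hold, and run Algorithm~\ref{HADMM} with any schedule and the parameters \eqref{params}. Then $V_{k+k_0}\leq V_k/2$ for all $k\geq0$, where
\[
k_0=\lceil110\,\chi^{1/2}\rceil\quad\text{if }\ell\leq2,\qquad
k_0=\lceil154\,(\chi\theta_\ell)^{2/3}\rceil\quad\text{if }\ell\geq3 .
\]
\end{theorem}
\begin{proof}
The starting point is arbitrary, so it suffices to treat $k=0$. Put $T_1:=\tau/\mu$ and $T_2:=L/(\rho\sigma^2)$. Lemma~\ref{lem:descent} and $\tau\geq2\mu$ give
\begin{equation}\label{sums}
\|e_0\|^2\leq\frac{V_0}\mu,\qquad \sum_{k\geq1}\|e_k\|^2\leq\frac{V_0}{\mu},\qquad \sum_{k\geq1}\|g_k\|^2\leq LV_0 .
\end{equation}
Let $A^\dagger:=A^T(AA^T)^{-1}$ and $W_k:=\langle Fe_k,A^\dagger\eta_k\rangle$. Since $V_0\geq V_k\geq\sqrt{2\tau/\rho}\,\|e_k\|\|\eta_k\|$ and $L\geq\mu$,
\[
|W_k|\leq\frac{3\tau}{2\sigma}\sqrt{\frac{\rho}{2\tau}}\,V_0\leq2\rho\sqrt{T_1T_2}\,V_0\leq\rho(T_1+T_2)V_0 .
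\]
From \eqref{errors}, $AA^\dagger=I$ and $\|A^\dagger A\|=1$ we obtain
\begin{align*}
W_{k+1}-W_k&=\|\eta_{k+1}\|^2-\langle g_{k+1},A^\dagger\eta_{k+1}\rangle-\rho\langle Fe_k,A^\dagger Ae_{k+1}\rangle\\
&\geq\frac12\|\eta_{k+1}\|^2-\frac{\|g_{k+1}\|^2}{2\sigma^2}-\frac32\rho\tau\|e_k\|\|e_{k+1}\| .
\end{align*}
Summing over $k$ and using \eqref{sums} gives
\[
\frac1\rho\sum_{k\geq1}\|\eta_k\|^2\leq\big(4(T_1+T_2)+T_2+6T_1\big)V_0 .
\]
Also $\sum_{k\geq1}\|e_k\|_{G_x}^2\leq T_1V_0$, so $\sum_{k\geq1}V_k\leq11(T_1+T_2)V_0$. As $V_k$ is nonincreasing, $V_k\leq V_0/2$ once $k\geq22(T_1+T_2)$.

Finally, let $t:=\rho\|A\|^2/\mu$, so that $T_2=\chi/t$. If $\ell\leq2$, then $T_1=2(1+t)$ and $T_1+T_2\leq5\chi^{1/2}$. If $\ell\geq3$, then $T_1\leq2(1+t+\theta^2t^2)$ by Lemma~\ref{lem:trunc}, and $T_1+T_2\leq7(\chi\theta)^{2/3}$.
\end{proof}

\section{A Lower Bound for Scalar Regularization}\label{S_scalar}

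The exponent $2/3$ arose from three requirements. To converge in about $T$ epochs, with $\mu=\|A\|=1$, the dual variables needed $\rho\gtrsim\chi/T$, the primal variables needed $\tau\lesssim T$, and the sweep needed $\tau\gtrsim\rho^2\theta^2$. We now show that the resulting bound $T^3\gtrsim\chi^2\theta^2$ cannot be avoided.

\subsection{Notation and Assumptions}

From here on we consider problem \eqref{MinNorm}. We ask only that the subproblems have unique solutions.

\begin{assumption}\label{A_adm}
The parameters are \emph{admissible}: $\rho>0$, $\gamma\in(0,2)$, and each $P_j$ is symmetric with $I+\rho A_j^TA_j+P_j\succ0$.
\end{assumption}

One epoch then acts on the error $(x-x^*,y-y^*)$ by a matrix that does not depend on $b$. Let $q$ be its spectral radius. This is the asymptotic convergence factor, in any norm, from almost every starting point. The \emph{time constant} is
\[
\Tscr:=\frac1{1-q}\quad\text{if }q<1,\qquad \Tscr:=\infty\quad\text{otherwise}.
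\]
Theorem~\ref{thm:upper} gives $q\leq2^{-1/(2k_0)}$, and hence $\Tscr\leq4k_0$, for the parameters \eqref{params}.

We put $\varepsilon:=1/\rho$ and define
\begin{gather*}
\varphi(s):=\gamma\big(s^2-\tfrac14\big)+s,\qquad w(s):=\varphi(s)+\varepsilon s,\\
K:=\tfrac12(U-U^T),\qquad R:=\varepsilon\p+\tfrac12(D+\varepsilon I),\qquad
Q(s):=\varphi(s)H+\varepsilon sI+R-K .
\end{gather*}
For $T\geq1$ let $\Disc:=\{s\in\Cx:|s|^2\leq-T\re s\}$, the closed disc with diameter $[-T,0]$.

\begin{lemma}\label{lem:pencil}
Let $T\geq1$.
\begin{enumerate}
\item[(a)] If the parameters are admissible and $\Tscr\leq T$, then every zero of $\det Q$ lies in $\Disc$.
\item[(b)] Suppose in addition that some eigenvector $x$ of $R$ satisfies $Kx=0$ and $Hx=\delta x$, where $0<\delta\leq2/\chi$. Then
\begin{equation}\label{range}
\frac1{2T}\leq\gamma\leq2,\qquad 0\leq\varepsilon\leq\frac{4\gamma T}{\chi}.
\end{equation}
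\item[(c)] If $0<\gamma\leq2$ and $0\leq\varepsilon\leq1$, then every real value of $-w$ on $\Disc$ is at most $3T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $\rho Q(\frac12)=I+\p+\rho D+\rho U^T$ is block triangular with diagonal blocks $I+\rho A_j^TA_j+P_j$, so it is invertible. Let $Q(s)e=0$ with $e\neq0$, and set
\[
z:=\frac{s+1/2}{s-1/2},\qquad \eta:=-\frac{\gamma\rho z}{z-1}Ae .
\]
Then $z/(z-1)=s+\frac12$ and $1/(z-1)=s-\frac12$. Using $\frac12H-U=\frac12D-K$, we find
\[
ze-A^T\eta+\rho zHe+(z-1)(\p-\rho U)e=\rho(z-1)Q(s)e=0,\qquad z\eta=\eta-\gamma\rho A(ze).
\]
By \eqref{sweep}, one epoch maps $(e,\eta)$ to $z(e,\eta)$. Hence $|s+\frac12|\leq q|s-\frac12|$. Squaring gives $(1-q^2)|s|^2\leq-(1+q^2)\re s$, and $(1+q^2)/(1-q^2)\leq\Tscr\leq T$.

(b) Let $Rx=rx$. Both roots of $\delta\varphi(s)+\varepsilon s+r$ are zeros of $\det Q$, so they have modulus at most $T$. Their sum is $-(1+\varepsilon/\delta)/\gamma$. Thus $1+\varepsilon/\delta\leq2\gamma T$, which implies \eqref{range}.

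(c) Let $s\in\Disc$ and let $r=-w(s)$ be real. If $s$ is real, then $r\leq(1+\varepsilon)T+\gamma/4$. Otherwise $s$ and $\bar s$ are the roots of $w+r$, so $r-\gamma/4=\gamma|s|^2\leq-\gamma T\re s=(1+\varepsilon)T/2$.
\end{proof}

The polynomial $Q$ has the form of a damped mechanical system, in which the sweep contributes the skew-symmetric stiffness $-K$. Such a term is known to destabilize an oscillator with two equal frequencies (Merkin's theorem; see \cite{KM}). Our examples are built on this effect.

\subsection{The Coupling Matrix}

For $\ell\geq3$ define the Hermitian matrix $B\in\Cx^{\ell\times\ell}$ by
\[
B_{ii}:=0,\qquad B_{ii'}:=-\frac1{\ell-1}+\frac{\ii}{2\ell}\cot\frac{\pi(i'-i)}{\ell}\quad(i\neq i').
\]
Its imaginary part is a discrete Hilbert transform, the standard type of example for which Lemma~\ref{lem:trunc} is sharp in order. Let $U_0$ be the strictly upper triangular part of $B$, and put
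\[
K_0:=\tfrac12(U_0-U_0^*),\qquad v:=\ell^{-1/2}(1,\dots,1)^T .
\]

\begin{lemma}\label{lem:B}
We have $Bv=-v$, and the eigenvalues of $B$ on $v^\perp$ lie in $[-\frac12,\frac23]$. Moreover, $\|K_0\|\leq\theta$ and $v^*K_0v=\ii\kappa$ with $\kappa\geq\theta/200$.
\end{lemma}
\begin{proof}
The matrix $B$ is circulant, and its rows sum to $-1$. The classical identity
\[
\sum_{t=1}^{\ell-1}\cot\frac{\pi t}{\ell}\,\sin\frac{2\pi ht}{\ell}=\ell-2h\qquad(1\leq h<\ell)
\]
shows that its other eigenvalues are $\frac1{\ell-1}-\frac12+\frac h\ell\in[-\frac12,\frac23]$. So $\|B\|=1$, and $\|K_0\|\leq\theta$ by Lemma~\ref{lem:trunc}. Pairing $t$ with $\ell-t$, and using $\cot x\geq1/(2x)$ on $(0,\pi/3]$, we get
\[
\kappa=\frac1{2\ell^2}\sum_{t=1}^{\ell-1}(\ell-t)\cot\frac{\pi t}\ell
=\frac1{2\ell^2}\sum_{t<\ell/2}(\ell-2t)\cot\frac{\pi t}\ell
\geq\frac{\Sigma}{12\pi},\qquad \Sigma:=\sum_{t\leq\ell/3}\frac1t .
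\]
Since $\Sigma\geq\max\{1,\ln(\ell/3)\}$, we have $\theta\leq1+\log_23+\Sigma/\ln2\leq5\Sigma$. Hence $\kappa\geq\theta/(60\pi)$.
\end{proof}

\subsection{A Slow Mode}

Let $M$ be a large absolute constant, to be fixed in the next proof, and let
\[
c_0:=\frac1{800M},\qquad C_0:=c_0^{-3/2}.
\]
For the rest of the paper we assume $\chi\geq C_0\theta^2$ and set
\begin{equation}\label{T}
T:=c_0(\chi\theta)^{2/3},\qquad\text{so that}\qquad 4\leq\theta^2\leq T\leq c_0\chi .
\end{equation}
In particular, \eqref{range} implies $\varepsilon\leq1$. We also define
\[
\Lambda:=\{\tfrac12,\tfrac14,\tfrac18,\dots\}\cap[2/\chi,1],\qquad
\mathcal{O}:=\Big\{s\in\Cx:\ \re s>-\frac1{2\gamma},\ \ \gamma|s|^2>T\Big\}.
\]
A point of $\Disc$ with $\re s>-1/(2\gamma)$ has $\gamma|s|^2<T/2$. Therefore
\begin{equation}\label{disjoint}
\mathcal{O}\cap\Disc=\emptyset .
\end{equation}

The next lemma finds a root in $\mathcal{O}$. We state it in a Hilbert space because Section~\ref{S_matrix} needs that generality.

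\begin{lemma}\label{lem:slow}
Let $\mathcal{H}$ be a complex Hilbert space that contains $\Cx^\ell$ as a subspace, and extend $B$ and $K_0$ by zero on its orthogonal complement. Let $R$ be any self-adjoint operator on $\mathcal{H}$ with $-I\preceq R\preceq3TI$, and let $\gamma$ and $\varepsilon$ satisfy \eqref{range}. Then there are $\lambda\in\Lambda$ and $s\in\mathcal{O}$ for which
\[
Q_\lambda(s):=w(s)I+R+(1-\lambda)\big(\varphi(s)B-K_0\big)
\]
has a nonzero null vector.
\end{lemma}
\begin{proof}
In this proof the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $M$.

\emph{Step 1: the choice of $\lambda$.} Let $r:=v^*Rv\in[-1,3T]$ and $a:=|r-\ii\kappa|$, so that $\theta/200\leq a\leq4T$. Let $\lambda$ be the power of two with
\[
\frac{a}{2MT}<\lambda\leq\frac{a}{MT}.
\]
Then $\lambda\leq4/M$ and $\lambda\geq1/(400Mc_0\chi)=2/\chi$. Thus $\lambda\in\Lambda$ if $M\geq8$.

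Let $s_0$ be the solution of $\gamma\lambda s_0^2=-r+\ii\kappa$ in the first quadrant. Since $-r\leq1$ and $\kappa\geq1/100$, its argument is at least $\frac12\arctan\frac1{100}$, and so $\im s_0\geq|s_0|/250$. Let $\mathcal{N}$ be the closed disc with center $s_0$ and radius $|s_0|/500$. As $\gamma|s_0|^2=a/\lambda$, every $s\in\mathcal{N}$ satisfies
\begin{equation}\label{onN}
\im s>0,\qquad MT/2\leq\gamma|s|^2\leq4MT .
\end{equation}
By \eqref{range} we then have $\gamma|s|\geq\sqrt M/2$ and $|s|\geq\sqrt M/4$. For large $M$ this gives
\begin{equation}\label{phi}
\varphi(s)=\gamma s^2\big(1+O(M^{-1/2})\big),\qquad|\varphi(s)|\geq MT/4 .
\end{equation}
The exponent in \eqref{T} is used in the following estimate, which says that strong convexity supplies too little damping:
\begin{equation}\label{damping}
\varepsilon|s|\leq\frac{4\gamma T}{\chi}\sqrt{\frac{4MT}{\gamma}}\leq12\sqrt M\,\frac{T^{3/2}}{\chi}=12\sqrt M\,c_0^{3/2}\theta\leq\frac\theta M .
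\end{equation}

\emph{Step 2: a root in $\mathcal{N}$.} Write $Q_\lambda(s)=\varphi(s)H_\lambda+X$, where
\[
H_\lambda:=I+(1-\lambda)B,\qquad X:=\varepsilon sI+R-(1-\lambda)K_0 .
\]
By Lemma~\ref{lem:B}, $H_\lambda v=\lambda v$ and $H_\lambda\succeq\frac12I$ on $v^\perp$. On $\mathcal{N}$ we have $\|X\|\leq5T$. From $0\preceq R+I\preceq4TI$ we get $\|(R+I)v\|^2\leq4T(r+1)$. Since $1\leq\theta\leq\min\{T,200a\}$, it follows that
\begin{equation}\label{Xv}
\|Xv\|^2+\|X^*v\|^2=O\big(T(r+1)+\theta^2\big)=O(Ta).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $Q_\perp(s)$ be the restriction of $\Pi Q_\lambda(s)$ to $v^\perp$. By \eqref{phi} it is invertible for large $M$, and $\|Q_\perp(s)^{-1}\|\leq(MT/8-5T)^{-1}$. Put
\[
x(s):=v-Q_\perp(s)^{-1}\Pi Xv,\qquad\text{so that}\qquad\|x(s)-v\|=O(1/M).
\]
Then $Q_\lambda(s)x(s)=\psi(s)v$, with the analytic function
\[
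\psi(s)=\lambda\varphi(s)+\varepsilon s+r-\ii(1-\lambda)\kappa-v^*XQ_\perp(s)^{-1}\Pi Xv .
\]
By \eqref{phi}, \eqref{damping}, \eqref{Xv} and $\lambda\leq4/M$,
\[
\psi(s)=\gamma\lambda(s^2-s_0^2)+O(aM^{-1/2})\qquad\text{on }\mathcal{N}.
\]
On the boundary of $\mathcal{N}$ the first term has modulus at least $a/500$. For large $M$, Rouch\'e's theorem gives $s\in\mathcal{N}$ with $\psi(s)=0$. The vector $x=x(s)$ is then a nonzero null vector of $Q_\lambda(s)$.

\emph{Step 3: the root lies in $\mathcal{O}$.} Take the imaginary part of $x^*Q_\lambda(s)x=0$. The term $x^*Rx$ is real, and $\im\varphi(s)=(2\gamma\re s+1)\im s$. Using \eqref{damping} and $\|K_0\|\leq\theta$, we obtain
\[
(2\gamma\re s+1)(\im s)\,x^*H_\lambda x=(1-\lambda)\im(x^*K_0x)-\varepsilon(\im s)\|x\|^2=\kappa+O(\theta/M).
\]
The right side is positive for large $M$, because $\kappa\geq\theta/200$. Since $\im s>0$ and $H_\lambda\succ0$, we conclude that $\re s>-1/(2\gamma)$. Together with \eqref{onN}, this gives $s\in\mathcal{O}$. We fix $M$ large enough for all three steps.
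\end{proof}

\subsection{One Instance for Every Schedule}

To obtain real data, we replace a complex matrix $X$ by
\[
\widetilde X:=\re X\otimes I_2+\im X\otimes J,\qquad J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
with real and imaginary parts taken entrywise. This matrix is unitarily similar to $X\oplus\overline X$. The vector $\zeta:=(1,-\ii)^T$ satisfies $J\zeta=\ii\zeta$, so
\begin{equation}\label{real}
\widetilde X(\xi\otimes\zeta)=(X\xi)\otimes\zeta .
\end{equation}
The matrix $\widetilde B$ is symmetric with zero $2\times2$ diagonal blocks. Its strictly upper block triangular part is $\widetilde U_0$, whose skew-symmetric part is $\widetilde K_0$.

\begin{theorem}\label{thm:scalar}
Let $n\geq3$ and $\chi\geq C_0\theta_n^2$. There is an instance of \eqref{MinNorm} with $n$ blocks and condition number $\chi$ such that
\[
\Tscr>c_0(\chi\theta_\ell)^{2/3}
\]
for every schedule with $\ell\geq3$ groups, and for all admissible parameters in which each $P_j$ has the form $\tau_jI-\rho A_j^TA_j$ or $\tau_jI$. For $n=3$ the instance has at most $36\log_2\chi$ variables.
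\end{theorem}
\begin{proof}
We build $H$ as a direct sum and take $A:=H^{1/2}$.
\begin{itemize}
\item For each $\ell\in\{3,\dots,n\}$, each sequence $(j_1,\dots,j_\ell)$ of distinct blocks and each $\lambda\in\Lambda$, include a summand $I+(1-\lambda)\widetilde B$ of size $2\ell$. Assign its $i$th pair of coordinates to block $j_i$.
\item Give each block one more coordinate, with summand $1$.
\item Let $H'$ be the sum built so far. Its eigenvalues lie in $[2/\chi,2]$. Give block $1$ a last coordinate, with summand $\delta:=\|H'\|/\chi\leq2/\chi$.
\end{itemize}
The condition number of $H$ is $\chi$. For $n=3$ its size is $36|\Lambda|+4\leq36\log_2\chi$.

Fix a schedule with $\ell\geq3$ groups, let $T$ be as in \eqref{T}, and suppose that $\Tscr\leq T$. All the matrices $A_j^TA_j$ and $P_j$ are diagonal, so $Q(s)$ splits over the summands. Lemma~\ref{lem:pencil}(b), applied to the last coordinate, gives \eqref{range}.

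Apart from that coordinate, $P_j$ is a scalar $p_j$ times the identity. Let $r_j:=\varepsilon p_j+(1+\varepsilon)/2$. Admissibility gives $p_j>-(1+\rho)$, so $r_j>-(1+\varepsilon)/2\geq-1$. On the summand $1$ of block $j$, the matrix $Q(s)$ equals $w(s)+r_j$. Hence $r_j\leq3T$ by Lemma~\ref{lem:pencil}(a) and (c).

Now pick one block $j_i$ from each group $\Sscr_i$. Apply Lemma~\ref{lem:slow} in $\Cx^\ell$ to the matrix $R':=\diag(r_{j_1},\dots,r_{j_\ell})$. It yields $\lambda\in\Lambda$, $s\in\mathcal{O}$ and a null vector $\xi$. On the summand indexed by $(j_1,\dots,j_\ell)$ and $\lambda$, the matrix $Q(s)$ equals
\[
w(s)I+R'\otimes I_2+(1-\lambda)\big(\varphi(s)\widetilde B-\widetilde K_0\big).
\]
By \eqref{real} it annihilates $\xi\otimes\zeta$. So $\det Q$ has a zero in $\mathcal{O}$, contrary to Lemma~\ref{lem:pencil}(a) and \eqref{disjoint}.
\end{proof}

\section{A Lower Bound for Arbitrary Regularization Matrices}\label{S_matrix}

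The last proof relied on $P_j$ acting in the same way on the two real coordinates that represent one complex coordinate. A general matrix can treat them differently and so separate the two equal frequencies. To prevent this, we take $d$ copies of the example and spread them over many small blocks. A block diagonal matrix then acts on the copies, on average, like a scalar. In this section $\ell$, $\chi$ and the block size $\beta\geq1$ are fixed, and $d\to\infty$.

\subsection{The Construction}

Let $n_0:=2|\Lambda|$. Let $\widehat B$ and $\widehat K$ be the direct sums over $\lambda\in\Lambda$ of $(1-\lambda)\widetilde B$ and $(1-\lambda)\widetilde K_0$. We order their coordinates so that they are $\ell\times\ell$ block matrices with blocks of size $n_0$. Note that
\begin{equation}\label{hatnorms}
\|\widehat B\|\leq1-2/\chi,\qquad\|\widehat K\|\leq\theta .
\end{equation}
There are $p:=2^{\beta n_0d}$ matrices $\Xi\in\{-1,1\}^{\beta\times n_0d}$. Stack all of them and divide by $\sqrt{\beta p}$, to obtain $E\in\R^{\beta p\times n_0d}$. Then $E^TE=I$.

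\begin{lemma}\label{lem:avg}
Let $X$ be a complex block diagonal matrix with one $\beta\times\beta$ block $X_\Xi$ for each $\Xi$. Then
\[
\Big\|E^TXE-\frac{\tr X}{\beta p}\,I\Big\|_F\leq\sqrt2\,\beta\|X\| .
\]
\end{lemma}
\begin{proof}
With $\mathbb{E}$ denoting the average over $\Xi$,
\[
(E^TXE)_{aa'}=\frac1\beta\sum_{t,t'=1}^\beta\mathbb{E}\big[(X_\Xi)_{tt'}\,\Xi_{ta}\Xi_{t'a'}\big].
\]
The terms with $(t,a)=(t',a')$ form the scalar matrix in the statement. Fix $(t,t')$. The remaining products $\Xi_{ta}\Xi_{t'a'}$ belong to the orthonormal system of Walsh functions, and each arises from at most two pairs $(a,a')$. By Bessel's inequality, the corresponding averages form a matrix of Frobenius norm at most $\sqrt2\|X\|$. Sum over the $\beta^2$ pairs $(t,t')$.
\end{proof}

Let $\mathbf{E}:=I_\ell\otimes E$ and $N:=\ell\beta p$, and define
\begin{equation}\label{instance}
H_d:=I_N+\mathbf{E}(\widehat B\otimes I_d)\mathbf{E}^T,\qquad
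\delta:=\|H_d\|/\chi,\qquad
A:=\big(H_d\oplus\delta I_{\ell\beta}\big)^{1/2}.
\end{equation}
The eigenvalues of $H_d$ lie in $[2/\chi,2]$, so $\delta\leq2/\chi$ and the instance has condition number $\chi$. Group $i$ consists of the $p$ blocks that index the rows of the $i$th copy of $E$, together with one block of $\beta$ coordinates from the summand $\delta I$. The diagonal blocks of $\widehat B$ vanish, so all columns of $A$ within a group are orthogonal. Therefore $\p=\diag(P_1,\dots,P_n)$.

We attach the subscript $d$ to the parameters used on this instance, and to $\varphi$ and $w$. The matrix $Q(s)$ splits over the two summands, and on the first it equals
\begin{equation}\label{Qd}
Q_d(s)=\varphi_d(s)H_d+\varepsilon_dsI+R_d-K_d,\qquad K_d:=\mathbf{E}(\widehat K\otimes I_d)\mathbf{E}^T .
\end{equation}
Here $R_d$ is block diagonal, with $\beta\times\beta$ blocks $\varepsilon_dP_j+\frac12(1+\varepsilon_d)I$. Admissibility gives $R_d\succ-\frac12(1+\varepsilon_d)I$. Let $\nu_{i,d}$ be the empirical distribution of the $\beta p$ eigenvalues of $R_d$ on group $i$.

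\subsection{Passing to the Limit}

A \emph{fast sequence} is an infinite set of values of $d$, each equipped with admissible parameters for which the instance \eqref{instance} has $\Tscr\leq T$. We will show that none exists. The first step is to prove that a fast sequence regularizes only a vanishing fraction of the coordinates heavily.

\begin{lemma}\label{lem:support}
Every fast sequence has a subsequence along which $(\gamma_d,\varepsilon_d)$ converges to a pair $(\gamma,\varepsilon)$ satisfying \eqref{range}, and each $\nu_{i,d}$ converges weakly to a probability measure $\nu_i$ on $[-1,3T]$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pencil}(b) to an eigenvector of $P_j$ in a block from the summand $\delta I$. It shows that $(\gamma_d,\varepsilon_d)$ satisfies \eqref{range}. Hence $R_d\succeq-I$, and we may assume that $(\gamma_d,\varepsilon_d)\to(\gamma,\varepsilon)$.

\emph{Step 1: bounded moments.} Write
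\[
\gamma_d^{-1}H_d^{-1/2}Q_d(s)H_d^{-1/2}=s^2I+sC+S+Y,\qquad
Z_d:=\begin{bmatrix}0&I\\-S-Y&-C\end{bmatrix},
\]
where
\[
S:=\gamma_d^{-1}H_d^{-1/2}R_dH_d^{-1/2},\qquad
C:=\gamma_d^{-1}(I+\varepsilon_dH_d^{-1}),\qquad
Y:=-\tfrac14I-\gamma_d^{-1}H_d^{-1/2}K_dH_d^{-1/2}.
\]
The matrix $S$ is symmetric, and $\|C\|$ and $\|Y\|$ are bounded independently of $d$. The $2N$ eigenvalues of $Z_d$ are the zeros of $\det Q_d$, so they lie in $\Disc$.

Let $t$ be a positive even integer, and let $\|S\|_{(t)}:=(N^{-1}\tr S^t)^{1/t}$ be the normalized Schatten norm. Expand $\tr Z_d^{2t}$ over closed walks of length $2t$ on the two block indices. A factor $S$ comes only from a step $2\to1$, which must be followed by a step $1\to2$. So $\tr Z_d^{2t}$ equals $2\tr S^t$ plus signed traces of words in $S,Y,C$ with fewer than $t$ factors $S$. Since $|\tr Z_d^{2t}|\leq2NT^{2t}$, H\"older's inequality for Schatten norms gives
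\[
2\|S\|_{(t)}^t\leq2T^{2t}+c_t\big(1+\|S\|_{(t)}\big)^{t-1},
\]
with $c_t$ independent of $d$. Thus $\|S\|_{(t)}$ is bounded for every even $t$, and so is $\|R_d\|_{(t)}\leq4\|S\|_{(t)}$.

We can therefore pass to a subsequence along which each $\nu_{i,d}$ converges, weakly and in all moments, to a probability measure $\nu_i$ on $[-1,\infty)$. We may also assume that the empirical eigenvalue distribution of $Z_d$ converges weakly to a probability measure $\omega$ on $\Disc$. Put $\nu:=\ell^{-1}\sum_i\nu_i$.

\emph{Step 2: comparison with the uncoupled system.} Define $Z_d^0$ in the same way as $Z_d$, but with $I$ in place of $H_d$ and $0$ in place of $K_d$. Its eigenvalues are the two roots of $w_d(s)=-r$ for each eigenvalue $r$ of $R_d$. Hence
\[
\tr\big[(-w_d(Z_d^0))^t\big]=2\tr R_d^t\qquad\text{for every integer }t\geq0 .
\]
The matrices $H_d^{-1/2}-I$ and $K_d$ have rank at most $\ell n_0d$, so $Z_d-Z_d^0$ has rank $O(d)$. For fixed $t$, the matrix $(-w_d(Z_d))^t-(-w_d(Z_d^0))^t$ then has rank $O(d)$ as well. Its Frobenius norm is $O(\sqrt N)$, by Step 1 and H\"older's inequality. Its trace is thus $O(\sqrt{dN})=o(N)$. In the limit,
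\begin{equation}\label{moments}
\int r^t\,d\nu(r)=\int(-w(s))^t\,d\omega(s)\qquad(t=0,1,2,\dots).
\end{equation}

\emph{Step 3: the support.} By \eqref{moments} the moments of $\nu$ grow at most exponentially, so $\nu$ has compact support. Expanding in powers of $1/z$ shows that
\begin{equation}\label{cauchy}
\int\frac{d\nu(r)}{z-r}=\int\frac{d\omega(s)}{z+w(s)}
\end{equation}
for all large real $z$. Let $r_1$ be the largest point of the support, and suppose that $r_1>3T$. By Lemma~\ref{lem:pencil}(c), the compact set $-w(\Disc)$ has a positive distance $\Delta$ from $[r_1,\infty)$. Both sides of \eqref{cauchy} are then analytic along $(r_1,\infty)$, so they agree there with all their derivatives. At $z=r_1+\Delta/2$ this gives
\[
\int(z-r)^{-t}\,d\nu(r)\leq\Delta^{-t}\qquad(t=1,2,\dots).
\]
Taking $t$th roots and letting $t\to\infty$ yields $2/\Delta\leq1/\Delta$, a contradiction.
\end{proof}

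Fix such a subsequence, and let $\varphi$, $w$ and $\mathcal{O}$ refer to the limit $(\gamma,\varepsilon)$. The open set $\mathcal{O}$ is connected, since each of its points can be moved to the positive real axis along a circle about the origin. Moreover,
\begin{equation}\label{wavoid}
w(s)\notin(-\infty,1]\qquad\text{for }s\in\mathcal{O}.
\end{equation}
Indeed, $\im w(s)=(2\gamma\re s+1+\varepsilon)\im s$ is nonzero if $s\in\mathcal{O}$ is not real. A real $s\in\mathcal{O}$ has $|s|>\sqrt{T/\gamma}>1/(2\gamma)$, so it is positive, and $w(s)>T-\frac12>1$. The following functions are therefore analytic on $\mathcal{O}$:
\begin{gather*}
g_i(s):=\int\frac{d\nu_i(r)}{w(s)+r},\qquad G(s):=\diag\big(g_1(s),\dots,g_\ell(s)\big)\otimes I_{n_0},\\
X(s):=G(s)\big(\varphi(s)\widehat B-\widehat K\big),\qquad \Phi(s):=\det\big(I+X(s)\big).
\end{gather*}

Lemma~\ref{lem:avg} gives closeness only in an averaged sense, which by itself does not locate the eigenvalues of a non-normal matrix. We compare logarithms of determinants instead, as is customary in random matrix theory.

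\begin{lemma}\label{lem:zerofree}
The function $\Phi$ obtained from a fast sequence has no zero in $\mathcal{O}$.
\end{lemma}
\begin{proof}
Let $s_*\in\mathcal{O}$. Choose a positive real $s_1\in\mathcal{O}$ so large that
\begin{equation}\label{anchor}
(1-2/\chi)\varphi(s_1)+\theta<w(s_1)-1 .
\end{equation}
Let $\mathcal{O}'$ be a bounded connected open set that contains $s_*$ and $s_1$, and whose closure lies in $\mathcal{O}$. By \eqref{wavoid} and $R_d\succeq-I$, the matrices $(w_d(s)I+R_d)^{-1}$ are uniformly bounded for $s\in\mathcal{O}'$ and large $d$. So are the matrices
\[
X_d(s):=\mathbf{E}^T\big(w_d(s)I+R_d\big)^{-1}\mathbf{E}\,\Big(\big(\varphi_d(s)\widehat B-\widehat K\big)\otimes I_d\Big),
\]
which have size $\ell n_0d$. By \eqref{instance} and \eqref{Qd},
\[
\det Q_d(s)=\det\big(w_d(s)I+R_d\big)\det\big(I+X_d(s)\big).
\]
The left side has no zero in $\mathcal{O}'$, by Lemma~\ref{lem:pencil}(a) and \eqref{disjoint}. Hence the functions
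\[
h_d(s):=\frac1d\log\big|\det\big(I+X_d(s)\big)\big|
\]
are harmonic on $\mathcal{O}'$, and they are bounded above uniformly in $d$.

Apply Lemma~\ref{lem:avg} to $(w_d(s)I+R_d)^{-1}$ on each group. The normalized trace on group $i$ is $\int(w_d(s)+r)^{-1}d\nu_{i,d}(r)$, which tends to $g_i(s)$. Consequently,
\begin{equation}\label{close}
\|X_d(s)-X(s)\otimes I_d\|_F=o(\sqrt d)\qquad\text{for each }s\in\mathcal{O}'.
\end{equation}
By \eqref{hatnorms} and \eqref{anchor}, there are $\alpha<1$ and an open disc about $s_1$ on which $\|X(s)\|\leq\alpha$ and $\|X_d(s)\|\leq\alpha$ for all large $d$. On the convex set of matrices $Y$ of size $\ell n_0d$ with $\|Y\|\leq\alpha$, the function $\log|\det(I+Y)|$ is Lipschitz in the Frobenius norm, with constant $\sqrt{\ell n_0d}/(1-\alpha)$. Since $\det(I+X\otimes I_d)=\Phi^d$, it follows from \eqref{close} that $h_d$ converges on this disc to the finite function $\log|\Phi|$.

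By Harnack's compactness theorem, a subsequence of $h_d$ converges locally uniformly on $\mathcal{O}'$ to a harmonic function $h$. The zeros of $\Phi$ are isolated, so their complement in $\mathcal{O}'$ is connected. There $h$ and $\log|\Phi|$ are harmonic and agree on a disc, so they agree throughout. Since $h$ is bounded near $s_*$, we conclude that $\Phi(s_*)\neq0$.
\end{proof}

\subsection{The Main Result}

Lemma~\ref{lem:slow} now supplies the zero that Lemma~\ref{lem:zerofree} forbids.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. For every $\ell\geq3$, $\beta\geq1$ and $\chi\geq C_0\theta_\ell^2$, there is an instance of \eqref{MinNorm} with condition number $\chi$ and blocks of size $\beta$, together with a schedule of $\ell$ equal groups, on which H-ADMM has
\[
\Tscr>c_0(\chi\theta_\ell)^{2/3}
\]
for all admissible $\rho$, $\gamma$ and $P_1,\dots,P_n$. The same bound holds for F-ADMM when it visits the blocks group by group, in the order of this schedule.
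\end{theorem}
\begin{proof}
We claim that \eqref{instance} has this property for all sufficiently large $d$. If not, there is a fast sequence. Take the limits $\gamma$, $\varepsilon$ and $\nu_i$ of Lemma~\ref{lem:support}, and let
\[
\mathcal{H}:=L^2(\nu_1)\oplus\dots\oplus L^2(\nu_\ell).
\]
Identify $\Cx^\ell$ with the functions that are constant on each summand, and let $R$ be multiplication by the variable $r$. Then $-I\preceq R\preceq3TI$. Lemma~\ref{lem:slow} gives $\lambda\in\Lambda$, $s\in\mathcal{O}$ and $x\neq0$ with
\[
\big(w(s)I+R\big)x=-(1-\lambda)\big(\varphi(s)B-K_0\big)\xi,
\]
where $\xi$ is the projection of $x$ onto $\Cx^\ell$. By \eqref{wavoid} the operator on the left is invertible, so $\xi\neq0$. Applying its inverse and projecting onto $\Cx^\ell$, we get
\[
\xi+(1-\lambda)\diag\big(g_1(s),\dots,g_\ell(s)\big)\big(\varphi(s)B-K_0\big)\xi=0 .
\]
By \eqref{real}, the vector $\xi\otimes\zeta$, placed in the summand indexed by $\lambda$, is a null vector of $I+X(s)$. So $\Phi(s)=0$, which contradicts Lemma~\ref{lem:zerofree}.

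Finally, $A_j^TA_{j'}=0$ for distinct blocks in the same group. Updating these blocks in turn or in parallel gives the same iterates, so the bound also applies to F-ADMM.
\end{proof}

\begin{corollary}
Let $\ell\geq3$ and $\chi\geq C_0\theta_\ell^2$. Then
\[
\sup\ \inf\ \Tscr=\Theta\big((\chi\log\ell)^{2/3}\big),
\]
with absolute implied constants. The supremum is over instances of \eqref{MinNorm} with condition number $\chi$ and schedules with $\ell$ groups, and the infimum is over admissible parameters. In the settings of Theorems~\ref{thm:scalar} and~\ref{thm:main}, the best time constant exceeds that of J-ADMM with the parameters \eqref{params} by a factor $\Omega(\chi^{1/6}\log^{2/3}\ell)$.
\end{corollary}
\begin{proof}
Combine the two lower bounds with the bound $\Tscr\leq4k_0$ from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
Some upper bound on $\gamma$ is necessary for these results. Take $P_j=\tau I$ and let $\rho\to0$ with $\gamma\rho$ fixed, so that the coupling between the blocks disappears. For invertible $A$, the eigenvalues of the iteration tend to the roots of $(1+\tau)z^2-(1+2\tau-\gamma\rho\lambda)z+\tau$, where $\lambda$ ranges over the eigenvalues of $H$. This is the characteristic polynomial of Polyak's heavy ball method \cite{Polyak}, which can be tuned to $\Tscr=O(\chi^{1/2})$.
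\end{remark}

\begin{remark}
The bounds describe the worst case, so they do not conflict with the experiments on random matrices in \cite{RT}. We have not optimized $c_0$ and $C_0$, and the proof of Theorem~\ref{thm:main} gives no explicit value of $d$. Our matrices are square. Adding a block of zero columns to each group makes the instance of Theorem~\ref{thm:main} underdetermined, and preserves both $\chi$ and the bound.
\end{remark}

\section{Conclusion}

With fixed parameters and $\gamma\in(0,2)$, the best worst-case time constant of H-ADMM on minimum-norm problems with $\ell\geq3$ groups has order $(\chi\log\ell)^{2/3}$, once $\chi$ exceeds a constant multiple of $\log^2\ell$. A single scalar $\tau$ that meets the condition of Robinson and Tappenden attains this order, and it does so on all smooth, strongly convex problems with constraints of full row rank. With one or two groups, order $\chi^{1/2}$ suffices.

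Our lower bounds leave three cases open: tuning the schedule and general matrices $P_j$ together, tuning general matrices when there are only a few large blocks, and changing the parameters during the run.

\begin{thebibliography}{99}
\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.} 155, 2016.
\bibitem{CC} H. Choi and W. Choi. A linear convergence result for the Jacobi-proximal alternating direction method of multipliers. arXiv:2503.18601, 2025.
\bibitem{DLPY} W. Deng, M.-J. Lai, Z. Peng and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. \emph{J. Sci. Comput.} 71, 2017.
\bibitem{DY} W. Deng and W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. \emph{J. Sci. Comput.} 66, 2016.
\bibitem{HL} M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. \emph{Math. Program.} 162, 2017.
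\bibitem{KM} R. Krechetnikov and J. E. Marsden. Dissipation-induced instabilities in finite dimensions. \emph{Rev. Mod. Phys.} 79, 2007.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.
\bibitem{LMZ} T. Lin, S. Ma and S. Zhang. On the global linear convergence of the ADMM with multi-block variables. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{NLRPJ} R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan. A general analysis of the convergence of ADMM. In \emph{Proc. ICML}, 2015.
\bibitem{Oswald} P. Oswald. On the convergence rate of SOR: a worst case estimate. \emph{Computing} 52, 1994.
\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{RT} D. P. Robinson and R. E. H. Tappenden. A flexible ADMM algorithm for big data applications. arXiv:1502.04391, 2015.
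\bibitem{SCKR} A. Salim, L. Condat, D. Kovalev and P. Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. In \emph{Proc. AISTATS}, 2022.
\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.} 185, 2021.
\bibitem{Villani} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202, 2009.
\bibitem{XXS} P. Xiao, Z. Xiao and R. Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366, 2019.
\bibitem{XW} K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.
\bibitem{Xu} Y. Xu. Hybrid Jacobian and Gauss-Seidel proximal block coordinate update methods for linearly constrained convex programming. arXiv:1608.03928, 2016.
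\end{thebibliography}

\end{document}
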